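# How Many Marked Nodes Does Message Passing Need on Distance Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance regular graphs are standard hard instances for Graph Neural Networks (GNNs), since $K$-hop message passing and the 3-dimensional Weisfeiler-Lehman (3-WL) test see only their intersection arrays. For diameter two, it was recently proved that $\Theta(\log n)$ levels of the WL hierarchy are necessary and sufficient. For larger diameter, the general bounds are polynomial in $n$. In this work, we prove a polylogarithmic bound for the primitive geometric distance regular graphs of every diameter. Unless such a graph is a Johnson or Hamming graph, marking polylogarithmically many nodes lets polylogarithmically many message passing layers separate all its nodes. No symmetry is assumed. It follows that every primitive distance regular graph whose smallest eigenvalue has polylogarithmic size has polylogarithmic WL dimension. We then show that exact distance regularity is essential. We construct regular graphs with diameter three, four distinct eigenvalues and the same kind of clique geometry that require WL level $\Omega(n^{1/3})$ and are complete for graph isomorphism. Four is the smallest number of eigenvalues for which a polynomial lower bound is possible.

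## 1 Introduction

Ordinary message passing GNNs are bounded by the 1-WL test [1, 2]. Feng et al. [3] showed that $K$-hop message passing distinguishes almost all regular graphs of small degree, but is bounded by 3-WL. Like distance encoding [4], it therefore fails on distance regular graphs with the same intersection array. Their KP-GNN separates some of these graphs, and they asked whether it separates all of them. Behind this is a more basic question: **how much expressive power do distance regular graphs require?**

For diameter two, that is, for strongly regular graphs, Dbouk et al. [5] and Novotný [6] recently showed that the required WL level is $\Theta(\log n)$. In particular, no model bounded by a fixed level is enough. For primitive graphs of larger diameter, the best general bound we know is the $\widetilde O(n^{1/3})$ of Sun and Wilmes [7].

In this work, we study *geometric* distance regular graphs. The class contains the Grassmann, bilinear forms and dual polar graphs and the regular near $2d$-gons. It also contains all but finitely many distance regular graphs with diameter at least three, $c_2\ge2$ and a given lower bound on the smallest eigenvalue [8]. Our results are as follows.

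1. **Polylogarithmically many marked nodes and layers separate all nodes of a primitive geometric distance regular graph of any diameter $d\ge3$.** The only exceptions are Johnson and Hamming graphs.
2. **Every primitive distance regular graph with smallest eigenvalue at least $-m$ is identified at WL level $O(m^3\log^2n+\log^{14}n)$.** For geometric graphs, the term involving $m$ disappears.
3. **Regular graphs with four eigenvalues can require level $\Omega(n^{1/3})$**, whereas three eigenvalues never require more than $O(\log n)$.

We do not settle the question for all distance regular graphs. Section 3.3 states what remains open.

## 2 Marked message passing and its expressive power

### 2.1 Notations

Let $G=(V,E)$ be a connected graph with $n$ nodes, adjacency matrix $A$ and shortest path distance $\partial$. For a node or node set $U$, let $Q^i(U)$ and $\mathcal N^i(U)$ be the sets of nodes at distance exactly $i$ and at most $i$ from $U$. We write $\mathbf 1_U$ for an indicator vector. Logarithms have base 2.

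We number the WL hierarchy as in [3], so that $r$-WL corresponds to counting logic with $r$ variables for $r\ge2$. A test *identifies* $G$ if it distinguishes $G$ from every non-isomorphic graph.

### 2.2 Marked $K$-hop message passing framework

A $K$-hop GNN is *proper* if its message, update and combine functions are injective [3].

**Definition 1.** *To mark a set $S\subseteq V$ is to give each node of $S$ its own input feature and all other nodes one common feature.*

For every $K\ge1$, and for both the shortest path and the diffusion kernel, a proper layer is at least as strong as a round of color refinement. It is therefore enough to prove upper bounds for color refinement.

### 2.3 Geometric distance regular graphs

A graph of diameter $d$ is *distance regular* if, whenever $\partial(u,v)=i$, the numbers $c_i,a_i,b_i$ of neighbors of $u$ at distance $i-1,i,i+1$ from $v$ depend only on $i$. It is *primitive* if its distance-$i$ graph is connected for every $1\le i\le d$. If the degree is $k$ and the smallest eigenvalue is $-m$, Delsarte's bound says that a clique has at most $1+k/m$ nodes.

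**Definition 2** (Godsil [9]). *A distance regular graph is geometric if its edges can be partitioned into cliques with $1+k/m$ nodes. These cliques are called lines.*

### 2.4 Expressive power of marked message passing

Distances to marked nodes are not enough by themselves. Consider the Grassmann graph of 3-dimensional subspaces of $\mathbb F_2^v$. Only $O(n^{2/3})$ nodes are at distance less than three from a given node, so distance labels need $\Omega(n^{1/3})$ marks. Passing messages after marking does exponentially better.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ be a primitive geometric distance regular graph with $n$ nodes and diameter at least three that is not a Johnson or Hamming graph. Then one can mark at most $C\log^{14}n$ nodes so that every proper $K$-hop GNN with at least $C\log^5n$ layers gives all nodes different representations.*

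The proof is in Appendices B and C. The exceptions are necessary: Johnson and Hamming graphs of diameter three retain nontrivial automorphisms until $\Omega(n^{1/3})$ nodes are marked.

We briefly explain why the theorem holds. The hard case is when almost all nodes are at the same distance from each other. A typical node then singles out a small subset of each line, which we call its *shadow*. Distance regularity makes the shadows on a line a 2-design, so a random shadow behaves like a pairwise independent sample.

To separate two nodes, we turn their difference into a signed vector on a line. A random mark detects this vector if its shadow meets the support exactly once, which requires a support of the right size. We enlarge the support by transferring it to another line and shrink it by intersecting it with shadows. If shadows are large, alternating these operations reaches the right size. If shadows are small, we send the vector along two routes and add the results. We show that this can fail only in Johnson and Hamming graphs.

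**Corollary 1.** *Let $G$ be a primitive distance regular graph with $n$ nodes and any diameter.*

1. *If $G$ is geometric, then $r$-WL identifies $G$ for some $r=O(\log^{14}n)$.*
2. *If all eigenvalues of $G$ are at least $-m$, then $r$-WL identifies $G$ for some $r=O(m^3\log^2n+\log^{14}n)$.*

The proof is in Appendix D. The first bound cannot be made constant, since Latin square graphs are geometric and can require level $\Omega(\log n)$ [6].

## 3 Limitation beyond distance regularity

A distance regular graph of diameter $d$ has $d+1$ distinct eigenvalues, and its distance relations form an association scheme. We now show that neither property, even together with Delsarte cliques, is enough for Corollary 1.

### 3.1 Parity grids

**Definition 3.** *For $q\ge2$ and $c:[q]^3\to\mathbb F_2$, the parity grid $G_c$ has the nodes $(x,a)\in[q]^3\times\mathbb F_2^3$ with $a_1+a_2+a_3=c(x)$. Distinct nodes $(x,a)$ and $(y,a')$ are adjacent if, for some $i$, we have $a_i=a'_i$ and $x,y$ agree outside coordinate $i$.*

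### 3.2 The expressive power required by parity grids

**Theorem 2.** *Every parity grid is a connected regular graph with $n=4q^3$ nodes, diameter three and the four eigenvalues $6q-3$, $4q-3$, $2q-3$, $-3$. Its edges are partitioned into cliques attaining Delsarte's bound. Its edge set is a union of two classes of a symmetric five-class association scheme whose parameters depend only on $q$. Moreover:*

1. *Isomorphism of parity grids is polynomial-time equivalent to graph isomorphism.*
2. *For infinitely many $n$, there are non-isomorphic parity grids that $r$-WL does not distinguish, with $r=\Omega(n^{1/3})$.*

The proof is in Appendix E. A connected regular graph with three eigenvalues is strongly regular. By [5, 6], the worst-case WL level therefore jumps from logarithmic to polynomial exactly at the fourth eigenvalue.

### 3.3 Complexity and limitation

Theorem 1 adds only a polylogarithmic number of input channels to a GNN. Making the model permutation invariant by trying all markings takes quasipolynomial time, so the result concerns expressive power rather than practical cost. We have not optimized the exponents. Imprimitive distance regular graphs remain open. So do non-geometric ones whose smallest eigenvalue has more than polylogarithmic size.

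## 4 Related Work

**Strongly regular graphs.** Miller [10] and Babai and Wilmes [11] used doubling arguments for Latin squares and Steiner designs. The closest works are [5, 6]. From [5] we take the idea of following a signed vector through restricted walks and detecting it by a unique hit. Our two operations are analogous to the restriction and transfer of lists in [6]. Those proofs use diameter two, and in the geometric case they use its classification into nets and Steiner designs. No such classification is available for larger diameter.

**Distance regular graphs of larger diameter.** Kivva [12] and Pyber and Skresanov [13] bounded the motion of these graphs. The latter also obtained polylogarithmic bases for the automorphism group under edge-transitivity assumptions. Bounds on automorphism groups do not by themselves bound the WL level, which can be large on rigid graphs [5]. We use the expansion bound of [13] and the characterization of Johnson and Hamming graphs in [12]. The triangle inequality argument in Lemma 1 is due to Babai [14]. Parity grids are built from the gadget of Cai, Fürer and Immerman [15].

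## 5 Conclusion

We showed that polylogarithmically many marks and layers suffice on primitive geometric distance regular graphs of diameter at least three, apart from Johnson and Hamming graphs. We also showed that graphs with very similar spectral and clique structure can require a polynomial WL level. Whether all distance regular graphs have polylogarithmic WL dimension remains open.

## Appendix A. More about distance regular graphs

Let $G$ be distance regular with degree $k\ge3$ and diameter $d\ge3$. Let $k_i=|Q^i(v)|$, and let $A_i$ be the distance-$i$ matrix. We use the following known facts.

**(F1)** [16; 13, Section 2] The $c_i$ are nondecreasing, the $b_i$ are nonincreasing, and $k_ib_i=k_{i+1}c_{i+1}$. Each $A_i$ is a polynomial of degree $i$ in $A$, and $\mathcal A=\mathrm{span}(A_0,\dots,A_d)$ is an algebra. If $G$ is primitive, each distance-$i$ graph with $1\le i\le d$ has diameter at most $d$.

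**(F2)** [13, Propositions 2.1 and 2.8] We have $d\le5\log n$. At least $k|U|/(2d)$ edges leave any set $U$ of at most $n/2$ nodes.

**(F3)** [16, Chapter 4] For each eigenvalue $\theta$ there are numbers $\omega_i$ and unit vectors $\hat u$, $u\in V$, with $\langle\hat u,\hat v\rangle=\omega_{\partial(u,v)}$. The matrix $A_i$ acts as $k_i\omega_i$ on the $\theta$-eigenspace, which contains the functions $w\mapsto\omega_{\partial(u,w)}$. If $\theta\ne k$, then $\sum_ik_i\omega_i=0$.

**(F4)** [9; 8, Section 4] Let $G$ be geometric with smallest eigenvalue $-m$. Every node lies on $m\ge2$ lines, each of size $s=1+k/m$. Every node is within distance $d-1$ of every line. There are constants $0<\psi_i<s$ and $\tau_i$ such that:

- If $\partial(w,\ell)=i$, then $\psi_i$ nodes of $\ell$ are at distance $i$ from $w$, and the rest are at distance $i+1$.
- If $\partial(w,u)=i$, then $\tau_i$ lines through $u$ are at distance $i-1$ from $w$, and the rest are at distance $i$.

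Hence $c_i=\tau_i\psi_{i-1}$ and $b_i=(m-\tau_i)(s-\psi_i)$.

**(F5)** [8; 13, Proposition 2.5] If $m$ is an integer, all eigenvalues are at least $-m$, and $a_1>m^2c_2$, then $G$ is geometric.

**(F6)** [12; 13, Propositions 2.19–2.21 combined] Let $G$ be geometric with smallest eigenvalue $-m$, $c_2\ge2$ and $k\ge\max(m^3,29)$. Let $0<\epsilon<\min(0.0065,\,1/(6m^4d))$. If $c_d\le\epsilon k$ and the second largest eigenvalue is at least $(1-\epsilon)b_1$, then $G$ is a Johnson or Hamming graph.

## Appendix B. Proof of Theorem 1

Two marks suffice on a cycle, and a geometric cycle of diameter at least three is even and hence imprimitive. So $k\ge3$. Put
$$L=\lceil\log n\rceil,\qquad \eta=L^{-10}.$$
Then $d\le5L$. We may assume that $n$ exceeds a large absolute constant, since otherwise we mark every node. Random choices are uniform unless stated otherwise.

Given a marking, let $W_r$ be the space of functions constant on the color classes after $r$ rounds of color refinement. It is closed under pointwise products, and $\mathcal A W_r\subseteq W_{r+d}$.

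### B.1 Reduction to a dominant position

A *flag* is a pair $(u,\ell)$, where $\ell$ is a line and $u\in\ell$. The *position* of $v$ relative to this flag is $(\partial(v,u),\partial(v,\ell))$.

**Lemma 1.**

*(a) For fixed $i,j$, the size of $\mathcal N^i(\ell)\cap\mathcal N^j(y)$ depends only on $\partial(y,\ell)$. The size of $\mathcal N^i(\ell)\cap\mathcal N^i(\ell')$ is the same for all pairs of distinct intersecting lines.*

*(b) Let $P$ be a set of positions, and let $V_P$ be the set of nodes whose position is in $P$. Then $p=|V_P|/n$ does not depend on the flag. For a random flag, each node lies in $V_P$ with probability $p$, and $V_P$ separates any two distinct nodes with probability at least $2p(1-p)/d$.*

*Proof.* For $1\le i<d$, (F4) gives
$$A_i\mathbf 1_\ell=\psi_i\mathbf 1_{Q^i(\ell)}+(s-\psi_{i-1})\mathbf 1_{Q^{i-1}(\ell)}.$$
By induction, there are $H_i\in\mathcal A$ with $H_i\mathbf 1_\ell=\mathbf 1_{\mathcal N^i(\ell)}$ for all lines. For any $B\in\mathcal A$, the value $(B\mathbf 1_\ell)(y)$ depends only on $\partial(y,\ell)$. The sizes in (a) are $((A_0+\dots+A_j)H_i\mathbf 1_\ell)(y)$ and $\sum_{y\in\ell'}(H_i^2\mathbf 1_\ell)(y)$, which proves (a).

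The positions are the successive differences of the chain $\mathcal N^0(u)\subseteq\mathcal N^0(\ell)\subseteq\mathcal N^1(u)\subseteq\cdots$. Thus $\mathbf 1_{V_P}=B\mathbf 1_u+B'\mathbf 1_\ell$ for fixed $B,B'\in\mathcal A$, and $|V_P|$ is constant. For a random flag, the expectations of $\mathbf 1_u\mathbf 1_u^\top$, $\mathbf 1_u\mathbf 1_\ell^\top$ and $\mathbf 1_\ell\mathbf 1_\ell^\top$ are multiples of $I$ or $mI+A$. Hence $\mathbb E\,\mathbf 1_{V_P}\mathbf 1_{V_P}^\top\in\mathcal A$, and its diagonal entries all equal $p$.

The separation probability $D(v,v')$ therefore depends only on $\partial(v,v')$. It satisfies the triangle inequality, and its average over all ordered pairs is $2p(1-p)$. By (F1), any two nodes are joined by at most $d$ steps of distance $\partial(v,v')$. So every value of $D$ is at most $d\,D(v,v')$. ∎

**Lemma 2.** *For each line $\ell$, marking at most $4dL$ suitable nodes puts $\mathbf 1_\ell$ in $W_1$.*

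*Proof.* Since $d\ge3$, there are two disjoint balls of radius one, so such a ball has at most $n/2$ nodes. By (F2), $(m-1)(s-\psi_1)=b_1\ge k/(2d)$. Hence $s-\psi_1\ge s/(4d)$. A node outside $\ell$ is adjacent to all of $4dL$ random nodes of $\ell$ with probability at most $e^{-L}<1/n$. For some choice, $\ell$ is the intersection of their closed neighborhoods. ∎

We call this *marking the line*. The indicators of all spheres around marked nodes and marked lines lie in $W_{d+1}$.

Suppose that no position has probability greater than $1-\eta$. Then some set $P$ has $p\in[\eta,1-\eta]$. By Lemma 1(b) and a union bound, $O(dL/\eta)$ flags separate all pairs of nodes. Marking them takes $O(d^2L^2/\eta)=O(L^{14})$ nodes, and the theorem follows.

From now on, **some position $(t,j)$ has probability greater than $1-\eta$**. Then $k_t>(1-\eta)n$, $t\ge2$ and $j\in\{t-1,t\}$. Define
$$t^*=\begin{cases}t-1,&j=t-1,\\ t+1,&j=t,\end{cases}\qquad k_*=k_{t^*},\qquad A_*=A_{t^*}.$$

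We say that $w$ *faces* $\ell$ if $\partial(w,\ell)=j$. The nodes of $\ell$ are then at distance $t$ or $t^*$ from $w$. The *shadow* $Z_\ell(w)$ is $\ell\cap Q^{t^*}(w)$ if $w$ faces $\ell$, and is empty otherwise. All facing nodes have shadows of the same size $\psi\ge1$. Let $\rho$ be the probability of the position $(t^*,j)$, so $1/n\le\rho\le\eta$.

**Lemma 3.**

*(a) We have $c_i\le2\eta k$ for $i\le t$, $b_i\le2\eta k$ for $i\ge t$, and $b_i\ge k/(2d)$ for $i<t$.*

*(b) If $\partial(u,w)=t^*$, then $w$ faces exactly $\gamma m$ lines through $u$, where $\gamma\ge1/(2d)$ and $\rho n=\gamma k_*$.*

*(c) We have $\psi/2\le\rho s\le\psi$. For distinct $u,u'\in\ell$ and a random node $w$,*
$$\Pr[u\in Z_\ell(w)]=\rho,\qquad\Pr[u,u'\in Z_\ell(w)]\le2\rho^2.$$

*Proof.* (a) Counting the edges that leave $Q^t(w)$ gives $k_t(b_t+c_t)\le\eta nk$. Applying (F2) to $\mathcal N^{t-1}(w)$ gives $b_{t-1}\ge k/(2d)$. Now use monotonicity.

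(b) By (F4), the fraction $\gamma$ does not depend on $u,w$. Every neighbor of $u$ at distance $t$ from $w$ lies on a line through $u$ that $w$ faces. If $t^*=t-1$, there are $b_{t-1}\ge k/(2d)$ such neighbors. If $t^*=t+1$, there are $c_{t+1}\ge k/(2d)$, by (F2) applied to $V\setminus\mathcal N^t(w)$. Counting flags gives $\rho=\gamma k_*/n$.

(c) The expected shadow size is $\rho s$, and more than half of all nodes face $\ell$. This gives the bounds on $\rho s$. The shadow contains $u$ but not $u'$ exactly when $\partial(w,u)=t^*$ and $\partial(w,u')=t$. By distance regularity, the number of such $w$ is the same for all pairs $u,u'$. So all pairs lie in a shadow with the same probability, namely $\rho(\psi-1)/(s-1)\le2\rho^2$. ∎

### B.2 Signals and their operations

Fix nodes $v\ne v'$. A *signal* is a vector obtained from $\mathbf 1_v-\mathbf 1_{v'}$ by taking sums, multiplying pointwise by members of $W_{d+1}$, and applying $A_*$. Its *depth* is the number of nested applications of $A_*$.

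Suppose that $v,v'$ have the same color after $(h+1)d+1$ rounds. By induction, a signal of depth $i\le h$ is orthogonal to $W_{(h+1-i)d+1}$, so it vanishes at every marked node. Therefore **a signal of depth $h$ that is nonzero at a marked node separates $v,v'$ within $(h+1)d+1$ rounds**.

For a signal $f$ supported on a marked line, its *size* is $\sigma=|\operatorname{supp}f|$ and its *load* is $\lambda=\rho\sigma$. All nodes and lines drawn below are marked.

**Lemma 4 (detection).** *If $\lambda\le1/4$, then some signal of depth one greater is nonzero at a random node with probability at least $\lambda/2$.*

*Proof.* The function $w\mapsto\sum_{u\in Z_\ell(w)}f(u)$ is the signal $\mathbf 1_{Q^j(\ell)}\cdot A_*f$. Let $N_w=|Z_\ell(w)\cap\operatorname{supp}f|$. The signal is nonzero when $N_w=1$, and Lemma 3(c) gives
$$\Pr[N_w=1]\ge\mathbb EN_w-\mathbb E[N_w(N_w-1)]\ge\lambda-2\lambda^2.\qquad∎$$

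Our goal is thus a signal with load in $[\eta,1/4]$. To *thin* $f$ by $R$ nodes is to restrict it to the union of the shadows of $R$ random nodes.

**Lemma 5 (thinning).** *Let $\lambda\ge1/16$ and $R\rho\le\epsilon/2$. Thinning by $R$ nodes multiplies the load by $(1\pm\epsilon)R\rho$, except with probability at most $68/(\epsilon^2R)$.*

*Proof.* A support node survives with probability between $R\rho(1-R\rho)$ and $R\rho$. By Lemma 3(c), two survival indicators have covariance at most
$$(1-2\rho+2\rho^2)^R-(1-\rho)^{2R}\le R\rho^2.$$
The new size thus has mean $(1\pm\epsilon/2)R\lambda$ and variance at most $R\lambda+R\lambda^2$. Apply Chebyshev's inequality. ∎

For lines $\ell,\ell'$, we *link* $u\in\ell$ to $w\in\ell'$ if $u\in Z_\ell(w)$ and $w\in Z_{\ell'}(u)$. The *transfer* of $f$ to $\ell'$ assigns to $w$ the sum of $f$ over the nodes linked to $w$. It is the signal
$$f'=\mathbf 1_{\ell'}\cdot\mathbf 1_{Q^j(\ell)}\cdot A_*\big(\mathbf 1_{Q^j(\ell')}\cdot f\big).$$

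**Lemma 6 (transfer).** *All nodes of $\ell$ that face $\ell'$ have the same number $X=X(\ell,\ell')\le\psi$ of links. Put $X=0$ if there are no such nodes. Then $\sum_{\ell'}X\ge\rho n\gamma m$. The defect $\Delta=\sigma X-|\operatorname{supp}f'|$ is nonnegative, and for a random $\ell'$,*
$$\mathbb EX\ge\frac{\psi}{4d},\qquad\mathbb E\Delta\le\psi\sigma(\eta+2\lambda).$$

*Proof.* Let $u\in\ell$ face $\ell'$. Suppose $j=t-1$. A node of $Z_{\ell'}(u)$ is unlinked to $u$ exactly when it is within distance $t-2$ of $\ell$. Conversely, every node of $\ell'$ within distance $t-2$ of $\ell$ is within distance $t-1$ of $u$, and so lies in $Z_{\ell'}(u)$. Thus $X=\psi-|\ell'\cap\mathcal N^{t-2}(\ell)|$. If $j=t$, the same argument gives $X=\psi-|\ell'\setminus\mathcal N^t(\ell)|$.

For a fixed $u\in\ell$, there are $\rho n$ nodes $w$ with $u\in Z_\ell(w)$. Each lies on $\gamma m$ lines faced by $u$. This bounds $\sum_{\ell'}X$ from below. There are $nm/s$ lines, so $\mathbb EX\ge\gamma\rho s\ge\psi/(4d)$.

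A node linked to exactly one support node belongs to $\operatorname{supp}f'$. Therefore
$$\Delta\le\psi\,|\operatorname{supp}f\setminus Q^j(\ell')|+\sum_{w\in\ell'}N_w(N_w-1).$$
The two terms have expectations at most $\psi\sigma\eta$ and $2s\rho^2\sigma^2\le2\psi\sigma\lambda$. ∎

A *weighted draw* chooses $\ell'$ with probability proportional to $X(\ell,\ell')$. Call $\Delta/(\sigma X)$ the *relative defect*, taking it to be zero if $f=0$. For a weighted draw, Lemma 6 gives
$$\mathbb E\,\frac{\Delta}{\sigma X}\le4d(\eta+2\lambda),\qquad\Pr[X=1]\le\frac{4d}{\psi}.\tag{1}$$

### B.3 Large shadows

**Lemma 7.** *Let $\psi\ge8d$. From any nonzero signal on a marked line, $O(L^2)$ transfer steps and $O(L^8)$ random nodes produce a signal with load in $[\eta,1/4]$ with probability at least $3/4$.*

*Proof.* A single signal might repeatedly jump over the target interval. We therefore keep signals $f_0,\dots,f_r$ on a common line, with *nominal loads* $y,2y,\dots,2^ry$. Initially $r=0$ and $y$ is the true load. Put $M=L^7$ and $\epsilon=1/(10L^2)$.

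Stop if some nominal load lies in $[2\eta,1/8]$. Otherwise they all lie on the same side of this interval, and we take one of two steps.

- If all are below $2\eta$, make a weighted draw conditioned on $X\ge2$. Transfer every signal to that line and replace $y$ by $Xy$.
- If all exceed $1/8$, thin every signal by $M$ nodes. Also create $f_{r+1}$ by thinning the old $f_r$ by $2M$ nodes. Replace $y$ by $M\rho y$ and $r$ by $r+1$. The signals may share the same random nodes.

Call a step *accurate* if it changes each ratio of true to nominal load by a factor $1\pm\epsilon$. During the first $3L^2$ accurate steps, all these ratios stay in $[1/2,2]$. In particular, all signals are nonzero and $1/(2n)\le y\le2n$.

An accurate run stops within $3L^2$ steps. Indeed, a transfer requires $2^ry<1/2$, and hence $r<L$. Each transfer at least doubles $y$, so there are at most $L$ transfers for each value of $r$. Once $r=L$, only thinning is possible. It at least halves $y$, and so occurs at most $L+4$ more times. In total there are at most $L^2$ transfers and $2L+4$ thinning steps.

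It remains to bound the probability of an inaccurate step. By (1), the event $X\ge2$ has probability at least $1/2$. A transferred signal has load at most $4\eta$, so its expected relative defect is at most $72d\eta$. That defect exceeds $\epsilon$ with probability $O(L^{-7})$. By Lemma 5, thinning one signal is inaccurate with probability $O(L^{-3})$.

There are $O(L^3)$ individual transfers and $O(L^2)$ individual thinnings. The run is therefore accurate with probability $1-O(1/L)$. When it stops, some true load lies in $[\eta,1/4]$. ∎

### B.4 Small shadows

Transfers may now preserve size indefinitely. The following lemma, proved in Appendix C, makes independent routes spread apart. It is the only place where we exclude Johnson and Hamming graphs.

**Lemma 8.** *For every eigenvalue $\theta\ne k$, we have $|\omega_{t^*}|\le\big(1-\frac1{8d^2}\big)\gamma$.*

**Lemma 9.** *Let $\psi<8d$, and let $f$ be a nonzero signal on a marked line with size $\sigma$ and load $\lambda<\eta$. With probability at least $1/(288d^2)$, $O(L^3)$ transfers produce a signal on a marked line with size in $[3\sigma/2,\,2\psi\sigma]$.*

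*Proof.* A *route* transfers $f$ along successive weighted draws. It ends after the first step with $X\ge2$, or after $T=8d^2L$ steps. It is *flat* if all $T$ steps have $X=1$, and *good* if its relative defects sum to at most $1/8$.

Before each step the load is below $\eta$. By (1), a route fails to be good with probability $O(d\eta T)=O(L^{-6})$. A good route that is not flat ends with size in $[7\sigma/4,\psi\sigma]$. We are therefore done unless a route is flat with probability at least $1/2$, which we now assume.

Take two independent routes and an independent uniform line $\ell''$. Transfer both final signals to $\ell''$ and add them. Let $E_i$ be the event that route $i$ is flat and good, and that its transfer to $\ell''$ has $X\ge1$. Lemma 6 and $X\le\psi$ give $\Pr[E_i]\ge1/(12d)$. Given $\ell''$, the two events are independent and equally likely. By Jensen's inequality,
$$\Pr[E_1\cap E_2]\ge\frac1{144d^2}.\tag{2}$$

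Let $\Delta_1,\Delta_2$ be the defects of the last two transfers, and let $\Omega$ be the number of nodes in both resulting supports. Set all three to zero unless both routes are flat. On $E_1\cap E_2$, the sum has size at most $2\psi\sigma$ and at least
$$7\sigma/4-\Delta_1-\Delta_2-2\Omega.\tag{3}$$
Lemma 6 gives $\mathbb E\Delta_i\le3\psi\eta\sigma$.

To bound $\Omega$, follow each $u\in\operatorname{supp}f$ along its unique links for as long as they exist. Let $\nu_i^u(w)$ be the probability that the first $i$ steps of a route have $X=1$ and lead from $u$ to $w$.

Suppose the current node is $a$. The next node can be $w$ only if $\partial(a,w)=t^*$ and the next line is one of the $\gamma m$ lines through $w$ faced by $a$. By Lemma 6, a given line with $X=1$ is drawn with probability at most $1/(\rho n\gamma m)$. As $\rho n=\gamma k_*$, we obtain the pointwise bound
$$0\le\nu_{i+1}^u\le\frac{A_*\nu_i^u}{\gamma k_*}.$$
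The vector $\nu_i^u$ has total mass at most one. Separating its constant component and applying Lemma 8 gives
$$\|\nu_{i+1}^u\|_2^2\le\Big(1-\frac1{8d^2}\Big)\|\nu_i^u\|_2^2+\frac{4d^2}{n}.$$
Hence $\|\nu_T^u\|_2^2\le33d^4/n$.

A node counted by $\Omega$ lies on $\ell''$ and is at distance $t^*$ from a descendant on each route. By independence,
$$\mathbb E\Omega\le\frac sn\sum_{u,u'\in\operatorname{supp}f}\langle A_*\nu_T^u,A_*\nu_T^{u'}\rangle\le\frac{33d^4s\sigma^2k_*^2}{n^2}\le132d^6\psi\lambda\sigma.$$
By Markov's inequality, the subtracted terms in (3) exceed $\sigma/4$ with probability $O(d^7\eta)$. For large $n$, this is less than half the bound in (2). ∎

### B.5 Completing the proof

We describe one trial for the pair $v,v'$.

First draw a line $\ell$. Lemma 1(b), applied to the position $(t^*,j)$, shows that the symmetric difference of $Z_\ell(v)$ and $Z_\ell(v')$ has expected size at least $\rho s/d\ge\psi/(2d)$. Its size is at most $2\psi$, so it is nonempty with probability at least $1/(4d)$. Suppose this happens. If only one of the two nodes faces $\ell$, they are already separated. Otherwise
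$$\mathbf 1_\ell\cdot A_*(\mathbf 1_v-\mathbf 1_{v'})$$
is a nonzero signal of size at most $2\psi$.

Next we bring the load into $[\eta,1/4]$ with probability at least $3/4$. If $\psi\ge8d$, use Lemma 7. If $\psi<8d$, the initial load is at most $16d\eta<1/4$. While it is below $\eta$, apply Lemma 9, keeping the old signal after a failure. The load never exceeds $2\psi\eta<1/4$, and at most $2L$ successes are needed. By Markov's inequality, $O(d^2L)$ attempts suffice. In both cases the final depth is $O(L^4)$.

Finally, draw $4/\eta$ nodes. By Lemma 4, one of them detects the signal with probability at least $1-e^{-2}$.

It remains to use the same marks for all pairs. Implement each weighted draw by reading uniform lines and accepting with probability $X/\psi$, also rejecting $X=1$ in Lemma 7. Each attempt is accepted with probability at least $1/(8d)$. Allowing $L^3$ attempts per draw therefore changes the success probability by $o(1/d)$.

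A trial now reads at most $O(L^9)$ independent uniform lines and $O(L^{10})$ independent uniform nodes, whatever the pair. Mark all of them, at a cost of $O(L^{11})$ nodes by Lemma 2. Each fixed pair is then separated within $O(L^5)$ rounds with probability at least $1/(8d)$.

After $16dL$ independent trials, a pair remains unseparated with probability at most $e^{-2L}<n^{-2}$. Some outcome thus separates every pair, using $O(L^{13})$ marks. ∎

## Appendix C. Proof of Lemma 8

Write $\omega=\omega_{t^*}$. Since $\sum_ik_i\omega_i=0$ and $k_t>(1-\eta)n$, we have $|\omega_t|\le2\eta$.

**Case 1: $\gamma\ge1-1/(4d^2)$.** Suppose $|\omega|>1-1/(2d^2)$. Then nodes $u,w$ at distance $t^*$ satisfy $\min_\pm\|\hat u\pm\hat w\|<1/d$. By (F1), this minimum is below one for every pair of nodes. That contradicts $|\omega_t|\le2\eta$. Hence
$$|\omega|\le1-\frac1{2d^2}\le\Big(1-\frac1{4d^2}\Big)\gamma.$$

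From now on $\gamma<1-1/(4d^2)$, so $\gamma(1-\gamma)\ge1/(8d^2)$.

**Case 2: $m\ge2^{10}d^4$.** Fix $u,w$ at distance $t^*$. For each line $\ell$ through $u$, put $\hat\ell=s^{-1}\sum_{y\in\ell}\hat y$.

On the $\gamma m$ lines faced by $w$, the product $\langle\hat\ell,\hat w\rangle$ has a common value $\phi_1$, with $|\phi_1|\le\psi/s+|\omega_t|\le4\eta$. On the other lines it has a common value $\phi_2$. Those lines together contain only $c_{t-1}$ or $b_{t+1}$ nodes whose distance from $w$ is not $t^*$. By Lemma 3(a), such nodes form a fraction at most $8d^2\eta$ of each line. Thus $|\phi_2-\omega|\le16d^2\eta$.

By (F4), the vectors $\hat\ell$ have equal norms, at most one, and equal pairwise inner products. Let $\alpha_\ell=1-\gamma$ on the faced lines and $\alpha_\ell=-\gamma$ on the others. These coefficients sum to zero. So $z=\sum_\ell\alpha_\ell\hat\ell$ satisfies
$$\|z\|^2\le2m\gamma(1-\gamma),\qquad\langle z,\hat w\rangle=m\gamma(1-\gamma)(\phi_1-\phi_2).$$
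Cauchy–Schwarz gives $|\phi_1-\phi_2|\le4d/\sqrt m\le1/(8d)$. Hence $|\omega|\le1/(8d)+20d^2\eta\le\gamma/2$.

**Case 3: $m<2^{10}d^4$.** If $\partial(w,u)=t$, then $w$ faces more than a $1-\eta$ fraction of the lines through $u$. As $m<1/\eta$, it faces all of them. At least one is at distance $t-1$ from $w$. Therefore $j=t-1$ and $b_t=0$, so $t=d$ and $t^*=d-1$.

Write $B(x)=\mathcal N^{d-1}(x)$ and $g=\gamma m$. Fix a node $x$. For each line $\ell$ through $x$, let
$$Y_\ell=B(x)\setminus\mathcal N^{d-2}(\ell).$$
This is a subset of $Q^{d-1}(x)$ of size $\gamma k_*$. Every node of $Q^{d-1}(x)$ lies in exactly $g$ of these sets. Also, $B(x)\setminus B(y)\subseteq Y_\ell$ for $y\in\ell$.

Fix $w_0\in Q^{d-1}(x)$. Build a random geodesic $w_0,w_1,\dots,w_{d-1}=w$ by choosing each step uniformly among the neighbors farther from $w_0$. Then $w$ is uniform on the $k_*$ nodes of $Q^{d-1}(w_0)$.

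Each step has at least $k/(2d)$ choices, of which at most $c_d\le2\eta k$ move toward any given node $y$. Consequently,
$$\Pr[\text{some step moves toward }y]\le\zeta:=4d^2\eta.\tag{4}$$

Let $p=\Pr[\partial(x,w)=d-1]$. By (F3) and (4),
$$\omega^2=\mathbb E\,\omega_{\partial(x,w)}\le p|\omega|+\zeta+2\eta,$$
so $|\omega|\le p+\sqrt{2\zeta}$. Since $\sqrt\zeta=o(\gamma/d^2)$, it suffices to prove
$$p\le\Big(1-\frac1{4d^2}\Big)\gamma+2\zeta.\tag{5}$$

*Suppose $g\ge2$.* Choose distinct lines $\ell,\ell'$ with $w_0\in Y_\ell\cap Y_{\ell'}$. Choose $y\in\ell$ and $y'\in\ell'$ at distance $d$ from $w_0$. By (4), with probability at least $p-2\zeta$,
$$w\in B(x)\setminus(B(y)\cup B(y'))\subseteq Y_\ell\cap Y_{\ell'}.$$
By Lemma 1(a), all such pairwise intersections have the same size. Double counting shows that it is $k_*g(g-1)/(m(m-1))\le\gamma^2k_*$. Thus $p\le\gamma^2+2\zeta$, proving (5).

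*Suppose $g=1$ and $m=2$.* With probability at least $p-\zeta$, the entire geodesic lies in $Q^{d-1}(x)$. Its first two steps use the two different lines through $w_1$, one of which is at distance $d-1$ from $x$. A node of $Q^{d-1}(x)$ lies on only one such line, and that line contains only $\psi\le c_d$ nodes of $Q^{d-1}(x)$. Each step has probability at most $4d\eta$ of choosing one of them. Hence $p\le\zeta+8d\eta\le2\zeta$.

*Suppose $g=1$, $m\ge3$ and $c_2=1$.* Let $w_0\in Y_\ell$, and choose $y\in\ell$ at distance $d$ from $w_0$. Let $\ell_1$ be another line through $x$, which is then at distance $d-2$ from $w_0$. Here $m\le2d$, so $\psi_{d-2}\le2\eta k\le s-2$. We can therefore choose $x'\in\ell_1\setminus\{x\}$ at distance $d-1$ from $w_0$, and a neighbor $y'$ of $x'$ at distance $d$ from $w_0$.

Since $\tau_2\psi_1=1$, we have $\partial(x,y')=2$. For the same reason, the $m-1$ lines $\ell'\ne\ell_1$ through $x$ are all at distance two from $y'$. By Lemma 1(a), the sets $Y_{\ell'}\setminus B(y')$ have equal sizes. They are disjoint, and they lie in
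$$\mathcal N^{d-2}(\ell_1)\setminus B(y')\subseteq B(x')\setminus B(y').$$
The last set has at most $\gamma k_*$ nodes because $x'$ and $y'$ are adjacent. Thus $|Y_\ell\setminus B(y')|\le\gamma k_*/2$. By (4), $w$ lies in $Y_\ell\setminus B(y')$ with probability at least $p-2\zeta$, which proves (5).

*Suppose $g=1$ and $c_2\ge2$.* Then $m\le2d$ and $b_{d-1}\le k/m$. The centered indicator of $Q^{d-1}(x)$ has Rayleigh quotient at least $a_{d-1}-2\eta k$. So the second largest eigenvalue is at least
$$k-\frac km-4\eta k\ge(1-8\eta)\Big(k-\frac km\Big)\ge(1-8\eta)b_1.$$
Also $1\le c_d\le2\eta k$, which gives $k\ge\max(m^3,29)$ for large $n$. By (F6) with $\epsilon=8\eta$, the graph is a Johnson or Hamming graph. This was excluded. ∎

## Appendix D. Proof of Corollary 1

If marking $h$ nodes makes color refinement separate all nodes, then $(h+2)$-WL identifies the graph [6, Lemma 2.4]. Complete graphs and cycles are identified by 3-WL, and diameter two is covered by [5, 6]. Assume $d\ge3$ and $k\ge3$.

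For part 1, Theorem 1 leaves only Johnson and Hamming graphs. Except for $H(d,4)$, these are determined by their intersection arrays [16, Sections 9.1–9.2]. Since 3-WL recognizes distance regularity and the array, it identifies them. In $H(d,4)$, distances to one node and its $3d$ neighbors determine every node, so $O(\log n)$ marks suffice.

For part 2, round $m$ up to an integer. By part 1 and (F5), we may assume $a_1\le m^2c_2$. The subgraph induced by a closed neighborhood has the eigenvalues of $\begin{pmatrix}0&k\\1&a_1\end{pmatrix}$. Interlacing gives
$$k\le m(m+a_1)\le2m^3c_2.$$
Thus $k_i\le2m^3k_{i-1}$ for $i\ge2$. As $k_1\le n/2$, it follows that $n-\max_ik_i\ge n/(4m^3)$.

In a primitive distance regular graph, any two nodes are distinguished by their distances to at least $(n-\max_ik_i)/d$ nodes [14; 13, Proposition 2.10]. By a union bound, $O(m^3d\log n)$ marks separate all pairs. Finally, apply (F2). ∎

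## Appendix E. Proof of Theorem 2

Call the four nodes over $x\in[q]^3$ a *cell*, and call an axis-parallel line of the grid a *row*. Two nodes in one cell agree in exactly one bit, so they are adjacent.

**Scheme and spectrum.** Partition pairs of distinct nodes into the following relations, which we identify with their matrices:

- $R_1$: the nodes lie in the same cell.
- $R_2,R_3$: their cells differ in just one coordinate $i$, and their $i$-th bits agree or disagree, respectively.
- $R_4,R_5$: their cells differ in two or three coordinates, respectively.

The matrices $I+R_1$, $R_2+R_3$, $R_4$, $R_5$ are the distance matrices of $H(3,q)$ tensored with the $4\times4$ all-ones matrix. Let $\Pi=(I+R_1)/4$ be the projection onto functions constant on cells.

Let $e_{x,i}$ equal $(-1)^{a_i}$ on cell $x$ and zero elsewhere. Any two bits are independent within a cell, so these vectors form an orthogonal basis of $\ker\Pi$. The matrix $\Sigma=R_2-R_3$ annihilates the image of $\Pi$. It maps $e_{x,i}$ to $4\sum_ye_{y,i}$, where $y\ne x$ ranges over the row through $x$ in direction $i$. Thus
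$$\Sigma^2=4(q-2)\Sigma+16(q-1)(I-\Pi).$$
The span of $I,R_1,\dots,R_5$ is therefore an algebra whose structure constants depend only on $q$. This is the claimed association scheme.

The adjacency matrix is $R_1+R_2$. On the image of $\Pi$, its eigenvalues are $3+2\theta$ for $\theta\in\{3q-3,2q-3,q-3,-3\}$. On $\ker\Pi$ it equals $-I+\Sigma/2$, with eigenvalues $2q-3$ and $-3$. This gives the four stated eigenvalues.

The largest eigenvalue is simple, so the graph is connected and has diameter at most three. Projection to the grid shows that the diameter is exactly three. A row and a value of the corresponding bit define a clique of size $2q=1+(6q-3)/3$. These cliques partition the edges.

**Encoding arbitrary graphs.** Let $H$ be a graph on $[N]$ with $N\ge4$ and more than $N/2$ edges. Every graph on at least four nodes, or its complement, has this form. Put $q=2N+1$. Define $c_H(x,y,z)=1$ exactly when $x,y\in[N]$ and either

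- $z=1$ and $x=y$, or
- $z=2$ and $xy$ is an edge of $H$.

An isomorphism $H\to H'$ induces one between the parity grids. Conversely, suppose that $G_{c_H}\cong G_{c_{H'}}$.

An edge inside a cell has $2q$ common neighbors, while every other edge has $2q-2$. The isomorphism therefore preserves cells. It induces an automorphism $\pi$ of $H(3,q)$, which permutes the axes and the values on each axis. It also maps the two cliques over each row $F$ to those over $\pi F$, possibly exchanging them. Recording this exchange by $\epsilon(F)\in\mathbb F_2$, we get
$$c_{H'}(\pi x)=c_H(x)+\sum_{F\ni x}\epsilon(F).\tag{6}$$

Call a value on an axis *blank* if the function vanishes on its entire slice. More than half of the values on every axis are blank, for both functions. Hence some $x'$ has all coordinates blank for $c_H$, while $\pi x'$ has all coordinates blank for $c_{H'}$.

Sum (6) over the eight corners of the box spanned by $x$ and $x'$, with multiplicity. Every $\epsilon(F)$ occurs an even number of times, leaving $c_{H'}(\pi x)=c_H(x)$.

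The third axis has two non-blank values and the others have $N$, so $\pi$ preserves it. Its two slices cannot be exchanged, because the first has $N$ nonzero entries and the second has more. The first slice forces $\pi$ to act in the same way on $[N]$ in the first two axes. The second slice then gives an isomorphism $H\to H'$. This proves part 1.

**WL lower bound.** By [15], there are arbitrarily large non-isomorphic pairs $H,H'$ on $N$ nodes that $2r$-WL does not distinguish, with $r=\Omega(N)$. Complement both if necessary. Duplicator wins their bijective game with $2r$ pebbles [17].

Simulate a pebble on $((x,y,z),a)$ by two pebbles on $x$ and $y$, treating values above $N$ as fixed. Two successive rounds of Duplicator's strategy give a bijection $(x,y)\mapsto(x',y')$ of $[q]^2$ with $c_H(x,y,z)=c_{H'}(x',y',z)$ for all $z$. On the parity grids, Duplicator plays the bijection
$$((x,y,z),a)\longmapsto((x',y',z),a).$$
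Equality and adjacency of pebbled nodes depend only on equalities between coordinates and bits, and all of these are preserved. So $r$-WL does not distinguish the two non-isomorphic parity grids. Since $n=4(2N+1)^3$, we have $r=\Omega(n^{1/3})$. ∎
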